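# A SHORT PROOF THAT MONTE-CARLO TREE SEARCH IDENTIFIES THE OPTIMAL INTERACTIONS AMONG CATEGORICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision trees (DTs) describe interactions among categorical predictors in a readable form. Zhu et al. (2021) learn such trees online with MCTs-IS, a Monte-Carlo tree search with a LASSO-based pruning rule. Their main theorem states that the output is optimal with probability tending to one. This paper gives a short proof of that theorem. Probability enters once, through a strong law of large numbers, and the rest is a deterministic argument built on the inequality that defines the selection rule. No concentration inequality, bias calculation or bandit theorem is used. The conclusion is also stronger: almost surely, the output is optimal in all but finitely many iterations.

## 1 INTRODUCTION

Each leaf of a DT fixes the values of several predictors and so represents an interaction among them. Zhu et al. (2021), hereafter *the source*, select interactions by minimizing squared loss over the DTs that survive a screening test. Their algorithm, MCTs-IS, estimates both the test and the losses from a stream of samples. Their Theorem 5 asserts that it finds the optimal DT in the limit.

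The difficulty is that the estimates decide which nodes are pruned and visited, while the visits decide which estimates improve. The source handles this with five quantitative lemmas. They use Hoeffding's inequality, McDiarmid's inequality, a bias expansion for a running variance estimator, and a lower bound on visit counts from Kocsis et al. (2006).

**Contributions.** We show that none of these quantitative tools is needed. A split is updated both when it is selected and when it is pruned. It can therefore stop receiving data only by staying available and being passed over forever, which the exploration bonus forbids however wrong the estimates are. The pruning decisions thus settle for reasons that do not involve the accuracy of the loss estimates. After that, each loss estimate is asymptotically a plain average over the leaves below it.

The proof also covers splits that have both leaf and non-leaf children. The source's theorem includes these, but its Lemmas 3 and 5 treat all children of the split as leaves.

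**Related Work.** We know of no other proof of the source's theorem. The closest argument is that of Dong et al. (2022), who prove almost sure convergence of Monte Carlo UCB in a class of Markov decision processes. Our Lemma 3 follows their scheme: induct backwards and show that inferior actions have vanishing frequency. Their theorem does not apply directly, because the available actions and the losses of MCTs-IS depend on its history. Jiang et al. (2017) also induct up the search tree, and Chaouki et al. (2024) prove almost sure convergence for a Thompson sampling search over DTs.

That a logarithmic bonus forces infinitely many visits is well known (Coquelin & Munos, 2007), and Tran et al. (2026) use an induction from the root like the one in our Lemma 2. Lemma 1 is a classical form of optional skipping (Doob, 1936), with a textbook proof. What is specific to this paper is the treatment of the estimated pruning rule and of the weighted losses.

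**Organization.** Sections 2 and 3 define the problem and the algorithm, and Section 4 states the theorem. Appendix A contains the whole proof. Appendix B records how we read several misprints and ambiguities in the source.

## 2 THE PROBLEM FORMULATION

### 2.1 The pruned search tree

Samples $(x_t,y_t)$ are independent copies of a pair $(x,y)$, where $x$ consists of finitely many predictors, each with finitely many values.

**Definition 1 (FDT).** *The feature involved DT is a finite rooted tree whose levels alternate between data nodes and feature nodes. Each node $n$ has a cell $S_n$ of values of $x$. The root is a data node whose cell contains all values. A data node has one feature child, with the same cell, for each predictor not yet used above it. The children of a feature node partition its cell by the value of its predictor.*

We write $d$ for data nodes and $f,g$ for feature nodes. If $d$ has parent $f$, put
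$$p_d=P(x\in S_d\mid x\in S_f),\qquad \mu_d=\mathbb E[y\mid x\in S_d].$$
Fix $c_F,\lambda>0$. The screening score of $d$ is
$$s_d=\mu_d\rho_d+c_F\sqrt{\rho_d},\qquad \rho_d=P(x\in S_d)=\prod_{d'}p_{d'},\tag{1}$$
where $d'$ runs over $d$ and the non-root data nodes above it.

**Assumption 1.** *Every cell has positive probability.*

**Assumption 2.** $y\in[0,1]$.

**Assumption 3.** *No score $s_d$ equals $\lambda$.*

The first and third are needed only at nodes that the search can create. These are the source's Assumptions 2–4, except that $y$ need not be binary.

A feature node is *retained* if some child has $s_d\ge\lambda$. Deleting all other feature nodes, with their subtrees, gives the pruned tree $T^P$. We write $c(n)$ for the set of children of $n$ **in $T^P$**.

### 2.2 The optimal DT

A *candidate* DT is formed by descending $T^P$, keeping one child of each internal data node reached and all children of each feature node kept. Its loss is the sum of $P(x\in S_d)\operatorname{Var}(y\mid x\in S_d)$ over its leaves. A candidate of least loss is *optimal*. Define
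$$L_n^*=\begin{cases}\operatorname{Var}(y\mid x\in S_n)&n\text{ a leaf of }T^P,\\ \sum_{d\in c(n)}p_dL_d^*&n\text{ a feature node},\\ \min_{f\in c(n)}L_f^*&n\text{ an internal data node}.\end{cases}\tag{2}$$
The loss of a candidate obeys the same recursion, with the kept child in place of the minimum. Hence a candidate is optimal if it keeps a minimizing child at each of its internal data nodes.

## 3 THE MCTS-IS METHOD

We restate the source's algorithm. Its parameters $C_p,\upsilon,\kappa$ are positive. A non-root data node stores a count $V_d$, a sum $B_d$ and estimates $\hat p_d,\hat\mu_d,\hat s_d$. A feature node stores a count $V_f$ and a loss estimate $\hat\sigma_f$. We omit the time index on stored values.

A feature node is *selectable* if some child has $\hat s_d>\lambda$, and $l(d)$ is the set of selectable children of $d$. Within an iteration, these sets and the choices below are based on the values stored before its updates. The search starts with the root alone, and iteration $t$ has three steps.

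**1) Selection.** Start at the root. At a data node $d$, stop if $l(d)$ is empty. Otherwise select $f\in l(d)$ minimizing
$$\hat\sigma_f-C_p\sqrt{\frac{\log W}{V_f}},\qquad W=\sum_{g\in l(d)}V_g,\tag{3}$$
and move to the child of $f$ whose cell contains $x_t$. Nodes with $V_f=0$ take precedence. Ties are broken using only the past and, if desired, independent coins. The nodes of the resulting path $d_1,f_2,d_2,\dots,f_k,d_k$ are *visited*.

**2) Backpropagation.** Call a feature node *fed* if its parent is visited and it is **either selected or not selectable**. Each fed node passes the sample to the child $d$ whose cell contains $x_t$. That child adds $1$ to $V_d$ and $y_t$ to $B_d$, and sets
$$\hat\mu_d=B_d/V_d,\qquad \hat p_d=V_d\Big/\sum_{d'}V_{d'},$$
where $d'$ runs over $d$ and its siblings. It then recomputes $\hat s_d$ by putting the stored estimates into Eq. 1.

Each selected node $f_i$ also adds $1$ to $V_{f_i}$ and records the loss
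$$\frac{\sum_{j=i}^k\gamma^j\,(y_t-\hat\mu_{d_j})^2}{\sum_{j=i}^k\gamma^j},\qquad \gamma=\frac{\upsilon+V_{d_k}}{\kappa}.\tag{4}$$
The estimate $\hat\sigma_f$ is the mean of the losses recorded at $f$, so it lies in $[0,1]$.

**3) Expansion.** At its first visit, a data node acquires its children and grandchildren in the FDT, with $V_f=\hat\sigma_f=B_d=0$ and $V_d=\hat s_d=1$. It does not matter whether they come into use at once or in the next iteration.

## 4 THEORETICAL ANALYSIS

After iteration $t$, delete the unselectable feature nodes and their subtrees from the stored tree, and call the result $\hat T_t^P$. On its non-leaf nodes define
$$\hat L_f=\begin{cases}\hat\sigma_f&\text{if some child of }f\text{ is a leaf},\\ \sum_{d\text{ child of }f}\hat p_d\hat L_d&\text{otherwise},\end{cases}\qquad \hat L_d=\min_{f\in l(d)}\hat L_f.$$
The output $\hat T_t^*$ keeps a minimizing child at each internal data node it reaches.

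**Theorem 1.** *Under Assumptions 1–3, almost surely $\hat T_t^*$ is optimal for all sufficiently large $t$. Hence $P(\hat T_t^*\text{ is optimal})\to1$. In particular, if the optimal DT $T^*$ is unique, then $P(\hat T_t^*=T^*)\to1$.*

This contains Theorem 5 of the source. The proof is in Appendix A.

## CONCLUSIONS AND FUTURE WORK

The convergence of MCTs-IS follows from a strong law and the selection rule, for every $C_p>0$. Like the source's theorem, ours gives no rate. Searches of this type can be extremely slow on deep trees (Coquelin & Munos, 2007), so a useful rate would probably need further assumptions on the data.

## A APPENDIX A

We use two textbook facts (Williams, 1991, Chapter 12):

- If $\xi_t$ are martingale differences with $\sum_t\mathbb E\xi_t^2<\infty$, then $\sum_t\xi_t$ converges almost surely.
- (Kronecker's lemma.) If $\sum_r u_r/r$ converges, then $(u_1+\dots+u_r)/r\to0$.

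Lemma 1 is the probabilistic step. Lemma 2 shows that the pruning settles, and Lemma 3 that the loss estimates converge.

**Lemma 1.** *Fix a feature node $f$ and a bounded measurable function $h(x,y)$. Almost surely, if $f$ is fed infinitely often, the mean of $h$ over the samples fed to $f$ tends to $\bar h=\mathbb E[h\mid x\in S_f]$.*

*Proof.* Let $\mathcal F_{t-1}$ be generated by the samples before time $t$ and all tie-breaking coins. It determines what every data node would do if visited in iteration $t$. The new sample only decides which child of a feature node is entered. So the indicator that $f$ is fed has the form $I_t=a_t1\{x_t\in S_f\}$, where $a_t\in\{0,1\}$ is $\mathcal F_{t-1}$-measurable. Therefore
$$\xi_t=\frac{I_t\,\big(h(x_t,y_t)-\bar h\big)}{1+I_1+\dots+I_{t-1}}$$
are martingale differences, and $\sum_t\xi_t^2\le4\|h\|_\infty^2\sum_r r^{-2}$. Thus $\sum_t\xi_t$ converges almost surely. This series is $\sum_r(h_r-\bar h)/r$, where $h_r$ is the value of $h$ at the $r$-th sample fed to $f$. Apply Kronecker's lemma. □

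Apply Lemma 1 to the finitely many functions $1_{S_d}(x)$, $\,y1_{S_d}(x)$ and $(y-\mu_d)^21_{S_d}(x)$, each at the parent of $d$. **Fix an outcome outside the resulting null set. Everything below is deterministic.** Since $p_d>0$, taking ratios gives:

> (★) If $f$ is fed infinitely often, each child $d$ receives a limiting fraction $p_d$ of its samples. Moreover $\hat p_d\to p_d$ and $\hat\mu_d\to\mu_d$, and the mean of $(y-\mu_d)^2$ over the samples received by $d$ tends to $\operatorname{Var}(y\mid x\in S_d)$.

By Eq. 3, whenever $f$ is selected over a selectable sibling $g$ and $V_f\ge1$, we have $V_g\ge1$ and
$$\hat\sigma_f-\hat\sigma_g\le C_p\sqrt{\log W}\,\big(V_f^{-1/2}-V_g^{-1/2}\big).\tag{5}$$

**Lemma 2.** *Every node of $T^P$ is visited infinitely often, and $\hat T_t^P=T^P$ for all large $t$.*

*Proof.* Let $d$ be a data node of $T^P$ that is visited infinitely often, as the root is. We claim that every child $g$ of $d$ in the FDT is fed infinitely often. Otherwise, at all late visits to $d$, the node $g$ is selectable but not selected. Then $V_g$ is eventually constant, and some sibling $f$ is selected infinitely often. Along those selections $W\ge V_f\to\infty$, so the right side of Eq. 5 tends to $-\infty$. The left side is at least $-1$, a contradiction.

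The feature nodes above $d$ are also fed infinitely often, since they are selected whenever $d$ is visited. By (★), the score of each grandchild $d'$ of $d$ in the FDT is therefore recomputed infinitely often from convergent estimates, and $\hat s_{d'}\to s_{d'}\ne\lambda$. Hence $l(d)=c(d)$ from some time on.

After that time, a node $f\in c(d)$ is fed only when it is visited. So it is visited infinitely often, and by (★) so is each of its children. Induction down the finite tree $T^P$ gives both assertions. □

**Lemma 3.** *For every feature node $f$ of $T^P$, $\hat\sigma_f\to L_f^*$.*

*Proof.* By Lemma 2 there is a time $t_0$ after which $l(d)=c(d)$ throughout $T^P$. The path of each iteration $t>t_0$ then ends at a leaf $\ell_t$ of $T^P$. Put $e_t=(y_t-\mu_{\ell_t})^2$. Each of the finitely many leaves $\ell$ has $V_\ell\to\infty$ and $\hat\mu_\ell\to\mu_\ell$. So $\gamma\to\infty$ in Eq. 4, the weight of the term $j=k$ tends to $1$, and every loss recorded in iteration $t$ equals $e_t+o(1)$.

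For a node $n$ of $T^P$, let $N_n$ count its visits after $t_0$, and let $A_n$ be the mean of $e_t$ over those visits. Since $N_n\to\infty$, averaging gives $\hat\sigma_f-A_f\to0$. It remains to show that $A_n\to L_n^*$, which we do by induction from the leaves.

At a leaf this is (★). At any other node, each visit continues to exactly one child, so
$$A_n=\sum_{m\in c(n)}\frac{N_m}{N_n}A_m=\sum_{m\in c(n)}\frac{N_m}{N_n}L_m^*+o(1).\tag{6}$$
If $n$ is a feature node, then $N_m/N_n\to p_m$ by (★), and Eq. 2 gives $A_n\to L_n^*$.

If $n$ is a data node, let $g\in c(n)$ have $L_g^*=L_n^*$, and consider any $f\in c(n)$ with $L_f^*-L_g^*=2\delta>0$. By the induction hypothesis, $\hat\sigma_f-\hat\sigma_g\ge\delta$ eventually. From then on, Eq. 5 allows $f$ to be selected only when $V_f\le(C_p/\delta)^2\log W$. Since $W-N_n$ is constant after $t_0$, this gives $N_f=O(\log N_n)$. So the total weight in Eq. 6 of the children with $L_m^*=L_n^*$ tends to $1$, and $A_n\to L_n^*$. □

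**Theorem 1.** *Under Assumptions 1–3, almost surely $\hat T_t^*$ is optimal for all sufficiently large $t$. Hence $P(\hat T_t^*\text{ is optimal})\to1$. In particular, if the optimal DT $T^*$ is unique, then $P(\hat T_t^*=T^*)\to1$.*

*Proof.* By Lemma 2, eventually $\hat T_t^P=T^P$. Each $\hat L_f$ is then a fixed continuous function of the estimates $\hat\sigma_g$ and $\hat p_d$. These tend to $L_g^*$ and $p_d$ by Lemma 3 and (★), so $\hat L_f\to L_f^*$ by Eq. 2. Since $T^P$ is finite, eventually every child that minimizes $\hat L$ among its siblings also minimizes $L^*$. By Section 2.2, $\hat T_t^*$ is then optimal. This holds for almost every outcome, and bounded convergence gives the limit of the probabilities. □

## B APPENDIX B

### B.1 The target of the source's theorem

**Ties.** The source speaks of *the* optimal DT. If there are several, the event $\hat T_t^*=T^*$ must mean that the output is one of them. For example, let $x_1,x_2,y$ be independent fair bits and let $\lambda<1/8$. Nothing is pruned, and the two orders of splitting have equal loss. With uniform tie-breaking, symmetry shows that neither is output with probability above $1/2$.

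**Candidates.** The source first minimizes over a class $\mathcal T^-$, which its Theorem 4 identifies with our candidates, omitting the proof. We read $\mathcal T^-$ as the maximal DTs among those in which each non-root leaf passes the screening test or has a sibling that does. Siblings may be internal, as in the pruning rule of that theorem.

The identification is then immediate. Since $y\ge0$, the score $s_d=\mathbb E[y1_{S_d}(x)]+c_F\sqrt{\rho_d}$ cannot increase down the tree, so all feature ancestors of a retained node are retained. The condition on leaves says that their parents are retained, and hence that the DT lies inside $T^P$. The maximal DTs inside $T^P$ are exactly the candidates.

### B.2 Discrepancies in the source's description of the algorithm

Where the source's formulas or pseudocode disagree with its verbal definitions, we follow the definitions.

1. The estimated score is defined by substituting estimates into the source's Eq. 5, but the formula printed in its Section 3 puts $\hat\mu$ in the other term. Also, $l(d)$ is defined to contain the unpruned nodes, although one later sentence says the reverse.
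2. The source's Eq. 9 prints the index $i$ on $\hat\mu$ where our Eq. 4 has $j$. With $i$ the weights would have no effect. Its Remark 6 describes the version with $j$.
3. The prose updates excluded feature nodes at every level, while line 22 of the pseudocode omits those directly below the root. Without that update, a wrong exclusion there could never be reversed.
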